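# Wide Layers, Stable States, and Nonlinear Hebbian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The nonlinear Subspace Network is a layer of $p$ sigmoidal neurons that learns to reconstruct an $n$-dimensional input by a local Hebbian rule. Oja (1992) found the stable states of the linear layer for $p\ge n$ and raised the nonlinear case as a problem. It is treated here for inputs of norm at most $R$ and for normalized smooth odd sigmoids that are concave on the positive axis, such as $\tanh$. For every input sequence, suitably small nonsummable gains, and almost all initial weights, the on-line rule has long-run relative error $O(n/p+R^4/p^2)$. For stationary inputs with nonsingular covariance and large $p$, every stable fixed point of the averaged rule has mean square error at most $2E\{\|x\|^6\}/p^2$. If the input density is bounded below on some ball and the sigmoid has a nonzero cubic term, no weight matrix does better by more than a factor independent of $p$. Under these conditions the order $1/p^2$ also holds in time average from almost every initial state, provided that the input amplitude is below a threshold independent of $p$. No Lyapunov function exists in general: for $n=3$, stable limit cycles occur at every width $p\ge3$.*

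**Keywords**—Neural networks, Hebbian learning, Nonlinear PCA, Subspace network, Autoassociation, Liouville's formula.

## 1. INTRODUCTION

The Subspace Network (Oja, 1989) performs Principal Component Analysis (PCA) with identical neurons and a learning rule that is local to each connection. Let $x\in\mathcal R^n$ be the input, and let the columns of $W=(w_1\ldots w_p)$ be the weight vectors. In the nonlinear version (Oja, Ogawa, & Wangviwattana, 1991), the outputs and the reconstruction error are

$$y=g(W^Tx),\qquad r=x-Wy, \tag{1}$$

with $g$ applied to each element. The weights change in proportion to the Hebbian product $ry^T$.

For linear neurons and $p\ge n$, Theorem 2 of Oja (1992) shows that the stable states are those with $WW^T=I$, so that the layer loses no information. That theorem was offered as a first step toward wide nonlinear layers and their cascades. The same paper pointed out two further difficulties: the behavior for general initial conditions, and the passage from the differential equation to the discrete algorithm.

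The linear flow has since been analyzed globally by Yan, Helmke, and Moore (1994). For nonlinear neurons, Xu (1993) and Karhunen and Joutsensalo (1994) related the rule to least squares reconstruction, of whose gradient it keeps only one term. Karhunen (1994) gave conditions for bounded weights. Oja (1997) studied the local stability of the solutions that separate independent sources when $p=n$. Melchior and Wiskott (2019) showed that a version of the rule is not a gradient, yet found experimentally that it reconstructs about as well as gradient descent. Analyses of nonlinear autoencoders, e.g., by Nguyen (2021) and by Shevchenko, Kögler, Hassani, and Mondelli (2022), concern gradient methods and Gaussian data. None of these works bounds the error of the wide nonlinear Hebbian layer for general inputs.

Section 2 defines the model. Section 3 gives a global error bound for the discrete algorithm, valid for arbitrary bounded input sequences and hence for cascades. Section 4 gives the nonlinear counterpart of Oja's theorem: for nondegenerate inputs, all stable states of a sufficiently wide layer have the optimal order of error. Section 5 shows that the weights need not converge, and Section 6 summarizes the results and their limits.

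The main tool is that a flow confined to a limited region cannot keep expanding volume. This principle is familiar in statistical mechanics (Ruelle, 1996; Evans & Searles, 2002), and volume expansion was used for learning in games by Cheung and Piliouras (2019). That surplus neurons destabilize poor solutions is known for gradient methods (Haeffele & Vidal, 2017). The new observation is that, for the Hebbian rule, the leading term in the expansion rate of Gaussian volume is exactly $p\|r\|^2$.

## 2. NONLINEAR HEBBIAN LAYERS

### 2.1. The Discrete-Time Learning Rule

Throughout, $g$ is smooth, odd, nondecreasing, and concave on $[0,\infty)$, with

$$g'(0)=1,\qquad 1-g'(z)\le g(z)^2. \tag{2}$$

Examples are $\tanh$ and $\arctan$. Condition (2) is only a normalization: any such sigmoid with $g'(0)>0$ satisfies it after $x$ and $W$ are rescaled.

Put $F_x(W)=ry^T$. The learning algorithm is

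$$W(k)=W(k-1)+\gamma(k)F_{x(k)}(W(k-1)),\qquad \|x(k)\|\le R, \tag{3}$$

with gains $\gamma(k)>0$. The error $r(k)$ is computed from $x(k)$ and $W(k-1)$, before the update.

The following notation will be used:

$$z=W^Tx,\qquad h=z-y,\qquad H=\operatorname{diag}(1-g'(z_j)),\qquad P=WW^T.$$

The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the sum of singular values $\|\cdot\|_*$. The derivative of $F_x$ in the direction $X\in\mathcal R^{n\times p}$ is

$$F_x'X=rx^TX(I-H)-Xyy^T-W(I-H)X^Txy^T. \tag{4}$$

### 2.2. The Averaged Differential Equation

If $x$ has a fixed distribution with $\|x\|\le R$, averaging (3) gives

$$dW/dt=F(W),\qquad F(W)=E\{ry^T\}. \tag{5}$$

Denote $C=E\{xx^T\}$, its smallest eigenvalue by $\lambda$, and the mean square error by $D(W)=E\{\|r\|^2\}$. Since

$$\frac d{dt}\|W\|_F^2=E\{\|x\|^2\}-D-E\{\|Wy\|^2\}, \tag{6}$$

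solutions exist for all $t\ge0$, and the long-run average

$$\bar D=\limsup_{T\to\infty}\frac1T\int_0^TD(W(t))\,dt$$

is at most $R^2$. A fixed point of (5) is called *stable* if $F'$ has no eigenvalue with positive real part there. This includes all Lyapunov stable fixed points.

## 3. GLOBAL ANALYSIS OF THE WIDE NETWORK

Let $\rho(W)\propto\exp(-p\|W\|_F^2/2)$ be the density of a matrix with independent $N(0,1/p)$ elements. The left side of the next inequality is the rate at which $F_x$ expands volume weighted by $\rho$.

**LEMMA 1.** *For all $x$ and $W$,*

$$\operatorname{tr}F_x'-p\operatorname{tr}(W^TF_x)\ \ge\ p\|r\|^2-\|r\|\|x\|^3-(n+1)\|y\|^2. \tag{7}$$

*Proof.* By (4),

$$\operatorname{tr}F_x'=(r^Tx)(p-\operatorname{tr}H)-n\|y\|^2-z^T(I-H)y, \tag{8}$$

while $\operatorname{tr}(W^TF_x)=r^Tx-\|r\|^2$. Concavity gives $z^T(I-H)y\le\|y\|^2$. Also,

$$0\le\operatorname{tr}H\le\|y\|^2\le z^Ty=\|x\|^2-r^Tx. \tag{9}$$

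Thus $(r^Tx)\operatorname{tr}H\le\|r\|\|x\|^3$ for either sign of $r^Tx$, and (7) follows. ∎

Only the positive term in (7) grows with the number of neurons. A persistent error would therefore make volume grow without limit.

**THEOREM 1.** *Let $p>n$ and put*

$$\varepsilon=\frac{12(n+1)}p+\frac{4R^4}{p^2}.$$

*Fix any input sequence with $\|x(k)\|\le R$, a number $b>0$, and gains satisfying*

$$12R^2\gamma(k)\Big(1+b+R^2\sum_{i<k}\gamma(i)\Big)\le1\quad\text{for all }k. \tag{10}$$

*Regard $S(T)=\sum_{k\le T}\gamma(k)\big(\|r(k)\|^2-\varepsilon\|x(k)\|^2\big)$ as a function of the initial matrix in (3). Then:*

1. *For every $T$,*
$$\int_{\|W(0)\|_F^2\le b}e^{pS(T)/4}\,\rho(W(0))\,dW(0)\le1. \tag{11}$$
2. *If $\sum\gamma(k)=\infty$, then for Lebesgue almost every $W(0)$ with $\|W(0)\|_F^2\le b$,*
$$\limsup_{T\to\infty}\frac{S(T)}{\sum_{k\le T}\gamma(k)}\le0 .$$
3. *In eqn (5), $\bar D\le\varepsilon E\{\|x\|^2\}$ for almost every $W(0)\in\mathcal R^{n\times p}$.*

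All theorems are proved in the Appendix.

Condition (10) holds for $\gamma(k)=ck^{-\alpha}$ with $1/2\le\alpha\le1$, when $c$ is small in terms of $R$ and $b$. No projection or normalization of the weights is needed. The initial state may be deeply saturated.

Eqn (11) also gives a finite-time bound. Suppose $W(0)$ is drawn from the ball with a density at most $e^{ap}\rho$. By Markov's inequality, for each $T$,

$$\sum_{k\le T}\gamma(k)\|r(k)\|^2\le\varepsilon\sum_{k\le T}\gamma(k)\|x(k)\|^2+4(a+1)$$

with probability at least $1-e^{-p}$.

The inputs need not be stationary. By Fubini's theorem, they may be any bounded random sequence independent of $W(0)$. The input to one layer of a cascade does not depend on that layer's initial weights, so the theorem applies to each layer separately.

**COROLLARY 1.** *Let $|g|\le1$ and $x(k)\in[-1,1]^n$. Consider a finite cascade in which every layer has at least $\kappa\ge2$ times as many neurons as inputs. Let all layers learn simultaneously by (3), each with nonsummable gains satisfying (10) with $R^2$ equal to its number of inputs. For almost all initial weights in the corresponding balls, Result 2 of Theorem 1 holds in every layer with $\varepsilon\le26/\kappa$.*

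The order $n/p$ is that of a correctly scaled random layer: for linear neurons and $W$ drawn from $\rho$, the relative error is $(n+1)/p$. Theorem 1 shows that learning reaches this level from almost anywhere, whatever the inputs. The next section shows when stationary inputs lead to a much smaller error.

## 4. ANALYSIS OF THE STABLE STATES

**THEOREM 2.** *Let $\|x\|\le R$ and $\lambda>0$. There is a number $p_0$, bounded by a polynomial in $n$, $R$, and $1/\lambda$, such that for $p\ge p_0$ every stable fixed point of (5) satisfies*

$$D(W)\le\frac{2E\{\|x\|^6\}}{p^2}. \tag{12}$$

The input need not be Gaussian, white, or weak. To see that the order in (12) is optimal, assume the following nondegeneracy condition.

**(N)** *$g'''(0)\ne0$, and on some ball the input distribution dominates a positive multiple of Lebesgue measure.*

This implies $\lambda>0$. From now on, $K$ denotes constants that may depend on $g$ and on the input distribution, including $n$, but not on $p$. Put

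$$\tau=\sum_j\|w_j\|^4,\qquad e(W)=\|P-I\|+\tau .$$

**LEMMA 2.** *Under (N), for every $p$ and every $W\in\mathcal R^{n\times p}$,*

$$\min\{e(W),1\}\le K\sqrt{D(W)},\qquad D(W)\ge\frac1{Kp^2}. \tag{13}$$

The lemma is proved in the Appendix. Combining it with Theorem 2 and the bound $\|h\|\le R^3\tau^{3/4}$ gives the nonlinear counterpart of Oja's theorem.

**COROLLARY 2.** *Under (N) and for large $p$, every stable fixed point satisfies*

$$D(W)\le K\inf_VD(V),\qquad \|WW^T-I\|\le\frac Kp,\qquad \sup_{\|x\|\le R}\|y-W^Tx\|\le\frac K{p^{3/4}}.$$

The infimum is over all weight matrices in (1). No training method for this network, including back-propagation, can therefore improve on a stable Hebbian state by more than a factor independent of the width.

The last two bounds show how the small error arises. The layer spreads its response over many neurons, each working in its linear range, and becomes almost a linear isometry. The same holds most of the time along almost every trajectory: by Theorem 1 and Lemma 2, the long-run average of $\min\{e,1\}^2$ is at most $K/p$.

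The optimal order extends to trajectories that do not converge.

**THEOREM 3.** *Assume (N). There are constants $K,\delta>0$ independent of $p$, and a constant $\eta>0$ depending only on $n$ and $R^2/\lambda$, with the following properties. For every $p$ and almost every initial state of (5):*

1. *If $R\le\eta/2$, then $\bar D\le K/p^2$.*
2. *For any $R$, if $D(W(t))<\delta$ for all large $t$, then $\bar D\le K/p^2$.*

The ratio $R^2/\lambda$ does not change when the input is scaled. Thus every bounded input satisfying (N) falls under Result 1 after one fixed attenuation, which serves for all widths. At larger amplitudes the optimal order can fail only through recurring bursts with $D\ge\delta$. By Theorem 1, these occupy a fraction $O(1/p)$ of the time.

## 5. PERIODIC SOLUTIONS

Oja (1992) expected nonlinear networks to optimize criteria related to PCA. In general, rule (5) has no criterion that improves strictly along all nonconstant solutions, however wide the layer is.

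**THEOREM 4.** *Let $g'''(0)\neq0$, $n=3$, $p\ge3$, and $R>0$. There is an input distribution, with a positive even density on the ball $\|x\|\le R$, for which (5) has an asymptotically stable nonconstant periodic orbit.*

The distribution depends on $p$. The orbit attracts an open set of initial states, so Theorem 1 cannot be strengthened to assert convergence of the weights in (5).

## 6. CONCLUSIONS

The losslessness of the wide linear Subspace Network has a quantitative counterpart for sigmoidal neurons. From almost every initial state, the on-line rule keeps the long-run relative error at $O(n/p+R^4/p^2)$, also in each layer of a cascade. For nondegenerate stationary inputs, all stable states of a sufficiently wide layer attain the optimal order $1/p^2$. They do so by becoming nearly linear, which limits the use of very wide layers as nonlinear feature extractors.

Some questions remain. The bound $\bar D\le K/p^2$ has not been proved at large amplitudes without the condition in Result 2 of Theorem 3. The threshold $p_0$ has not been optimized. Rectifying neurons, which have no linear range around zero, are not covered.

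## APPENDIX: PROOFS OF THEOREMS

### Proof of Theorem 1

Consider one step $\Phi(W)=W+\gamma F_x(W)$ on a ball $\|W\|_F^2\le\beta$, where $12\gamma R^2(1+\beta)\le1$. On this ball, $\|y\|^2\le\beta R^2$ and $\|r\|\le(1+\beta)R$. Estimating the three terms of (4) gives

$$\gamma\|F_x'\|\le3\gamma R^2(1+\beta)\le\tfrac14,\qquad \|F_x'\|_F^2\le3R^2\big(p\|r\|^2+(n+1)\beta\|y\|^2\big).$$

The first bound and the convexity of the ball show that $\Phi$ is injective there. Moreover,

$$\|\Phi(W)\|_F^2=\|W\|_F^2+\gamma\big(\|x\|^2-\|r\|^2-\|Wy\|^2\big)+\gamma^2\|r\|^2\|y\|^2\le\beta+\gamma R^2. \tag{A-1}$$

For $\|A\|\le1/2$ we have $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Together with Lemma 1, this yields

$$\begin{aligned}\log\frac{\rho(\Phi(W))\det\Phi'(W)}{\rho(W)}&\ge\gamma\big[\operatorname{tr}F_x'-p\operatorname{tr}(W^TF_x)\big]-\gamma^2\|F_x'\|_F^2-\tfrac p2\gamma^2\|r\|^2\|y\|^2\\&\ge\gamma\big[\tfrac34p\|r\|^2-\|r\|\|x\|^3-\tfrac54(n+1)\|y\|^2\big]\\&\ge\tfrac14\gamma p\big(\|r\|^2-\varepsilon\|x\|^2\big).\end{aligned} \tag{A-2}$$

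The last step uses $p\ge n+1$ and

$$\|r\|\|x\|^3\le\tfrac p4\|r\|^2+\tfrac1p\|x\|^6,\qquad \|y\|^2\le\|x\|^2+\|r\|\|x\|\le\tfrac94\|x\|^2+\tfrac15\|r\|^2 .$$

By (10) and (A-1), these estimates apply at every step. Hence $W(0)\mapsto W(T)$ is injective on the initial ball. Summing (A-2) and changing variables bounds the integral in (11) by the $\rho$-measure of the image, which is at most 1. This proves Result 1.

Let $T_l$ be the first time at which $\sum_{k\le T}\gamma(k)\ge l$. By (11), the set where $S(T_l)>(8/p)\log l$ has $\rho$-measure at most $l^{-2}$. By the Borel–Cantelli lemma, almost every $W(0)$ lies in only finitely many of these sets. For $T_{l-1}\le T\le T_l$,

$$S(T)\le S(T_l)+\varepsilon R^2\big(1+\sup_k\gamma(k)\big).$$

Result 2 follows.

For (5), the flow maps are injective. Liouville's formula and the expectation of (7) give the analogue of (11) on all of $\mathcal R^{n\times p}$, with $S(T)=\int_0^T(D-\varepsilon E\{\|x\|^2\})\,dt$. The same argument at integer times proves Result 3. ∎

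### Proof of Theorem 2

The Weyl and Seiler–Simon (1975) inequalities state that $|\det(I+A_1+A_2)|\le\det(I+|A_1|)\det(I+|A_2|)$, where $|A|=(A^TA)^{1/2}$. In particular,

$$|\det(I+A_1+A_2)|\le e^{\|A_1\|_*}(1+\|A_2\|)^{\operatorname{rank}A_2}. \tag{A-3}$$

*Decomposition of the Jacobian.* At a fixed point $E\{ry^T\}=0$. Therefore $E\{rx^T\}=E\{rr^T\}=\Sigma$, a positive semidefinite matrix with trace $D$. By (4), $F'X=\Sigma X-BX-LX$, where

$$BX=E\{rx^TXH\},\qquad LX=E\{Xyy^T+W(I-H)X^Txy^T\}.$$

Put $m=E\{\|x\|^6\}\ge\lambda^3$. By (9),

$$\|B\|_*\le E\{\|r\|\|x\|\operatorname{tr}H\}\le\sqrt{mD}+R^2D. \tag{A-4}$$

*Most weights are small.* Let $a_j=R\|w_j\|$, so that $|z_j|\le a_j$. Condition (2) implies $g(a)\ge\tanh a\ge\frac34\min\{a,1\}$ for $a\ge0$. Since $g(z)/z$ is nonincreasing in $|z|$,

$$E\{z_jy_j\}\ge\frac{3\lambda}{4R^2}\min\{a_j^2,a_j\}.$$

The sum of the left sides is $E\{\|x\|^2\}-D\le R^2$. Hence

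$$\sum_j\min\{a_j^2,a_j\}\le M,\qquad M=\frac{4R^4}{3\lambda}.$$

It follows that $\|W\|_F^2\le(M+M^2)/R^2$. Also $E\{\|y\|^2\}\le R^2$, so $\|L\|\le R^2(1+\|W\|)$. Both bounds are independent of $p$.

Let $\nu=\lceil p^{2/3}\rceil$, with $p$ so large that $\nu\ge M$. Call the $\nu$ neurons with the largest $a_j$ large. The other neurons satisfy $a_j^2\le M/\nu$, and their sum of $a_j^6$ is at most $M^3/\nu^2$.

*The operator $L$ is close to one of low rank.* Let $\Pi$ be the orthogonal projection in $\mathcal R^p$ whose kernel is spanned by the rows of $W$ and the coordinate vectors of the large neurons. Define $L_1X=(L(X\Pi))\Pi$ and $L_0=L-L_1$. Then

$$\operatorname{rank}L_0\le2n(n+\nu),\qquad\|L_0\|\le2\|L\|.$$

Now $\Pi y=-\Pi h$ and $W(I-H)\Pi=-WH\Pi$, and neither expression involves the large neurons. Since $|h_j|\le a_j^3/3$ and $H_{jj}\le a_j^2$,

$$\|\Pi h\|\le\frac{M^{3/2}}{3\nu},\qquad\|WH\Pi\|_F\le\frac{M^{3/2}}{R\nu}.$$

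Consequently,

$$\|L_1\|_*\le E\big\{n\|\Pi h\|^2+\sqrt n\,\|WH\Pi\|_F\|x\|\|\Pi h\|\big\}\le nM^3/\nu^2. \tag{A-5}$$

*Use of stability.* Suppose $D>2m/p^2$, and put $\zeta=5D$. Every eigenvalue $\mu$ of $F'$ has $\operatorname{Re}\mu\le0$, so $|1-\mu/\zeta|\ge1$. Thus

$$1\le|\det(I-F'/\zeta)|=\det(I-\Sigma/\zeta)^p\,\big|\det\big(I+(\zeta I-\Sigma)^{-1}(B+L_1+L_0)\big)\big|.$$

The first factor is at most $e^{-p/5}$, and $\|(\zeta I-\Sigma)^{-1}\|\le1/(4D)$. Apply (A-3) to (A-5), take logarithms, and use $D>2m/p^2$. This gives

$$1\le\frac54\Big(\frac1{\sqrt2}+\frac{R^2}p+\frac{nM^3p}{2m\nu^2}\Big)+\frac{10n(n+\nu)}p\log\Big(1+\frac{\|L\|p^2}{4m}\Big).$$

The right side equals $5/(4\sqrt2)<0.89$ plus terms of order $p^{-1/3}\log p$, with coefficients bounded polynomially in $n$, $R$, and $1/\lambda$. For $p\ge p_0$ this is a contradiction. ∎

### Proof of Lemma 2

Choose a ball $U$ and a number $\theta>1$ such that $U$ and $\theta U$ both lie in the ball of condition (N). Write $r(u)$ for the error at input $u$. For $u\in U$ and $z_j=w_j^Tu$,

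$$u^Tr(\theta u)-\theta u^Tr(u)=\sum_jz_j\big(\theta g(z_j)-g(\theta z_j)\big).$$

The function $\theta g(z)-g(\theta z)$ is odd. It is nondecreasing by concavity, and it has a positive cubic leading term by (N). The right side is therefore at least $K^{-1}\sum_j\min\{z_j^4,1\}$. Integrating over $U$ gives

$$\sum_j\min\{\|w_j\|^4,1\}\le K\sqrt D.$$

If $K\sqrt D<1$, it follows that $\tau\le K\sqrt D$. The identity $(I-P)x=r-Wh$, with $\|Wh\|\le R^3\tau$, then gives $\|P-I\|\le K\sqrt D$. For larger $D$ the first bound in (13) is trivial.

Finally, if $D$ is below a suitable constant, then $\operatorname{tr}P\ge n/2$. In that case $K\sqrt D\ge\tau\ge(\operatorname{tr}P)^2/p\ge n^2/(4p)$, which proves the second bound. ∎

### Proof of Theorem 3

The last term in (7) reflects the fast contraction of $P$ toward $I$. It is removed here by measuring volume only in the remaining directions.

Replace $x$ by $x/R$ and $g(z)$ by $g(Rz)/R$, which only rescales time and $D$. Then $\|x\|\le1$ and $C\ge\lambda_0I$, with $\lambda_0=\lambda/R^2$. Constants in $O(\cdot)$ will depend only on $n$ and $\lambda_0$. By (6), any bounded range of $p$ is covered by enlarging $K$, so assume that $p$ is large.

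*Step 1: a modified system.* Multiply $1-g'(z)$ by a smooth even cutoff with values in $[0,1]$, equal to 1 for $R|z|\le\eta$ and to 0 for $R|z|\ge2\eta$. Integrating from zero defines a modified nonlinearity, for which

$$0\le H_{jj}\le\min\{R^2z_j^2,4\eta^2\}.$$

The field $F$ is unchanged wherever $R\max_j\|w_j\|\le\eta$. Steps 1 to 3 concern the modified system.

Let $\mathcal T=\{W:\|P-I\|_F\le\eta\}$, and put

$$u=\|P-I\|+\min\{\eta^2,R^2\tau^{3/4}\}.$$

On $\mathcal T$ we have $\|W\|\le2$, $u\le2\eta$, and $u^2\le Ke$. From $\sum_j\|w_j\|^6\le\tau^{3/2}$ and $r=(I-P)x+Wh$,

$$\|h\|,\ \|WH\|,\ \|r\|=O(u),\qquad\|Wh\|,\ \|WHW^T\|,\ \|r\|\le Ke. \tag{A-6}$$

Also $\|h\|=O(\eta^2)$, so

$$dP/dt=(I-P)CP+PC(I-P)+O(\eta^2).$$

Hence $\mathcal T$ is forward invariant when $\eta$ is small. On $\mathcal T$, eqn (8) gives

$$\operatorname{tr}F'\ge pD+\frac p2\frac d{dt}\operatorname{tr}P-(n+1)\operatorname{tr}C-Ke. \tag{A-7}$$

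*Step 2: the fast directions.* For $X\in\mathcal R^{n\times p}$ and symmetric $\Delta\in\mathcal R^{n\times n}$, define

$$QX=XW^T+WX^T,\qquad\Lambda\Delta=\Delta CP+PC\Delta,\qquad\iota\Delta=(\Lambda^{-1}\Delta)CW.$$

For small $\eta$, $\operatorname{tr}(\Delta\,\Lambda\Delta)\ge\lambda_0\|\Delta\|_F^2$. Furthermore, $Q\iota=I$ and $\operatorname{tr}\Lambda=(n+1)\operatorname{tr}CP$. By (4), $F'=-\iota\Lambda Q+G$, where

$$GX=E\{rx^TX(I-H)+X(zz^T-yy^T)+WX^Txh^T+WHX^Txy^T\}.$$

The bounds (A-6) show that $\|G\|=O(u)$ and $\|QG\iota\|\le Ke$. Along a solution, $\dot Q$ and $\dot\iota$ are $O(\|F\|_F)$. They are thus both $O(u)$ and at most $Ke$.

Let $\phi_t$ be the flow, and fix a leaf $\mathcal M=\{W:WW^T=P_0\}\subset\mathcal T$. Along a solution starting on $\mathcal M$, represent the tangent space of $\phi_t(\mathcal M)$ as the kernel of a map $\ell=Q+s$ with $\ell\iota=I$. Initially $s=0$, and the representation persists as long as $s$ is bounded.

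The maps $\ell(t)\phi_t'$ and $Q(0)$ have the same kernel, so $\ell(t)\phi_t'=A(t)Q(0)$ for an invertible $A(t)$. With $\Gamma=\dot AA^{-1}$, differentiation gives $\dot\ell+\ell F'=\Gamma\ell$. Applying this to $\iota$, and then solving for $\dot s$, yields

$$\Gamma=-\Lambda+\ell(G\iota-\dot\iota),\qquad\dot s=-\Lambda s+\ell(G\iota-\dot\iota)\ell-\ell G-\dot Q.$$

While $\|s\|\le1$, the second equation reads $\dot s=-\Lambda s+O(u)$. Therefore

$$\|s(t)\|\le O(1)\int_0^t\exp(-\lambda_0(t-t'))\,u(t')\,dt'=O(\eta). \tag{A-8}$$

For small $\eta$ this holds for all $t$. The first equation now gives

$$\operatorname{tr}\Gamma\le-(n+1)\operatorname{tr}C+Ke+O(\|s\|u).$$

By (A-8) and Young's convolution inequality, $\int_0^T\|s\|u\,dt\le O(1)\int_0^Tu^2dt\le K\int_0^Te\,dt$.

Let $J_T$ be the volume Jacobian of $\phi_T$ restricted to $\mathcal M$. Since $\ell$ and its right inverse $\iota$ are bounded, $\det\phi_T'$ equals $J_T\det A(T)$ up to a factor bounded above and below. Subtracting $\operatorname{tr}\Gamma$ from (A-7) cancels the term $(n+1)\operatorname{tr}C$ and leaves

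$$\log J_T\ge\int_0^T(pD-Ke)\,dt-O(p). \tag{A-9}$$

*Step 3: the leaves have bounded volume.* Let $\pi(W)=P^{-1/2}W$, which maps $\mathcal T$ onto the compact manifold $\mathcal V=\{W:WW^T=I\}$. A tangent vector $X$ of $\phi_t(\mathcal M)$ satisfies $QX=-sX$. By (A-8), $\|\pi'X\|_F\ge\|X\|_F/2$ when $\eta$ is small.

Thus $\pi\circ\phi_t:\mathcal M\to\mathcal V$ is a local diffeomorphism for every $t$. By compactness and the implicit function theorem, the number of preimages of a point does not depend on $t$, and it is one at $t=0$. Hence

$$\int_{\mathcal M}J_T\le2^{np}\operatorname{vol}(\mathcal V)\quad\text{for all }T.$$

By the Borel–Cantelli lemma, almost every point of $\mathcal M$ has $\log J_T\le2\log T$ for all large integers $T$. Since $D$ and $e$ are bounded on $\mathcal T$, eqn (A-9) and Fubini's theorem over the leaves give

$$p\int_0^TD\,dt\le K\int_0^Te\,dt+o(T) \tag{A-10}$$

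for all starting points in $\mathcal T$ outside a null set.

*Step 4: the original system.* Its flow maps are diffeomorphisms onto their images. Almost every trajectory therefore avoids that null set at all rational times. By Lemma 2, choose $\delta$ so that $D<\delta$ implies $W\in\mathcal T$ and $R\max_j\|w_j\|\le\eta$.

In Result 2, the trajectory then solves the modified system in $\mathcal T$ from some rational time on. In Result 1, the two fields agree on all of $\mathcal T$. For large $p$, Theorem 1 shows that almost every trajectory has $D<\delta$ at some rational time, after which it stays in $\mathcal T$.

In both cases (A-10) applies, and $e\le K\sqrt D$ by Lemma 2. The Cauchy–Schwarz inequality gives $p\bar D\le K\sqrt{\bar D}$, as required. ∎

### Proof of Theorem 4

The following result of Fenichel (1979, Theorem 9.1) is used twice.

**LEMMA A1.** *Let a smooth field $F_0$ vanish on a compact submanifold $\mathcal N$. Suppose that at each point of $\mathcal N$ its linearization has $\operatorname{codim}\mathcal N$ eigenvalues with negative real part. For smooth $F_1$ and small $\epsilon>0$, the field $F_0+\epsilon F_1$ has a normally attracting invariant manifold near $\mathcal N$. The field on this manifold, divided by $\epsilon$, converges in $C^1$ to the projection of $F_1$ onto the tangent spaces of $\mathcal N$ along the stable eigenspaces.*

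The input will be a mixture of three parts. Write $h(z)=z-g(z)=\beta z^3+O(z^5)$, with $\beta>0$.

*First part.* Let $F_0=(I-WW^T)C_0W$ with $C_0=\operatorname{diag}(1,2,1)$. This field is a local $C^1$ limit of positive multiples of fields (5), obtained by shrinking an input with covariance $C_0$. It satisfies Lemma A1 on $\mathcal V=\{WW^T=I\}$, with stable eigenspace $\{\Delta C_0W:\Delta=\Delta^T\}$. The projection of a field $F$ is

$$\bar F=F-\Delta C_0W,\qquad\Delta C_0+C_0\Delta=N+N^T,\qquad N=FW^T. \tag{A-11}$$

*Second part.* Put $q=p-2$. Let $\mathcal N\subset\mathcal V$ be the circle on which $(w_1,w_2)$ is the standard basis of the first coordinate plane rotated by an angle $\psi$, and $w_3=\dots=w_p=(0,0,q^{-1/2})^T$.

Let $F_1$ be the field of the following input: $(x_1,x_2)$ is uniform on a circle of small radius $\sigma$, and independently $x_3=\pm\sigma\sqrt q$ with equal probabilities. By rotating coordinates, the calculation at any point of $\mathcal N$ reduces to $\psi=0$ and $C_0=\operatorname{diag}(C_1,1)$, with $C_1$ positive definite. Put

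$$\theta=g(\sigma)/\sigma,\qquad\theta_1=E\{g'(x_1)\},\qquad\theta_2=g'(\sigma).$$

Up to $O(\sigma^4)$ these are $1-\beta\sigma^2$, $1-\frac32\beta\sigma^2$, and $1-3\beta\sigma^2$. Hence $1>\theta>\theta_1>\theta_2>0$. Evaluating $g$ and $h$ at $x_1$, we also have

$$\omega=E\{h(\theta_2x_1-g)\}=\big(\tfrac5{16}-\tfrac98\big)\beta^2\sigma^6+O(\sigma^8)<0.$$

On $\mathcal N$, $F_1=NW$ with $N=\operatorname{diag}(E\{hg\},E\{hg\},\theta(1-\theta)q\sigma^2)$. This matrix commutes with $C_0$, so $\bar F_1=0$ there. The directions normal to $\mathcal N$ within $\mathcal V$ are of two kinds.

1. *Perturbations $X$ of the last $q$ columns with zero sum.* By (4), they leave $N$ unchanged to first order and obey $\dot X=(\theta_2E\{rx^T\}-N)X$. The coefficient matrix is diagonal, with the negative elements $\omega$, $\omega$, and $(\theta_2-\theta)(1-\theta)q\sigma^2$.

2. *Rotations $X=\begin{pmatrix}0&c\\-c^T&0\end{pmatrix}W$, with $c\in\mathcal R^2$.* To first order, only the off-diagonal blocks of $N$ change. By (4), the upper one is $\alpha_1c$ and the lower one is $\alpha_2c^T$, where
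$$\alpha_1=\theta(\theta_1-\theta)q\sigma^2+\omega<0,\qquad\alpha_2=E\{g(g-\theta_2x_1)\}+(1-\theta)(\theta-\theta_1)q\sigma^2>0.$$
Eqn (A-11) then gives $(I+C_1)\dot c=(\alpha_1C_1-\alpha_2I)c$, which is asymptotically stable.

Thus $\bar F_1$ satisfies Lemma A1 on $\mathcal N\subset\mathcal V$.

*Third part.* In the original coordinates, let $F_2$ be the field of the input $\sigma(\cos\varphi,\sin\varphi,0)^T$, where $\varphi$ has density $(1+\sin2\varphi)/2\pi$. On $\mathcal N$ the last $q$ outputs vanish. The error lies in the first coordinate plane, and in complex notation it is

$$r=\tfrac14\beta\sigma^3\big(3e^{i\varphi}+e^{i(4\psi-3\varphi)}\big)+O(\sigma^5).$$

Both $N_{12}$ and $N_{21}$ therefore equal $\beta\sigma^4(3-\cos4\psi)/16+O(\sigma^6)$. By (A-11), $\bar F_2$ is tangent to $\mathcal N$, with

$$\dot\psi=\tfrac13(2N_{21}-N_{12})=\tfrac1{48}\beta\sigma^4(3-\cos4\psi)+O(\sigma^6)>0.$$

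*Conclusion.* Fix $\sigma$ so small that all these signs hold and $\sigma\sqrt{q+1}<R$. By Lemma A1, for small $\epsilon_2$ the field $\bar F_1+\epsilon_2\bar F_2$ has a normally attracting invariant circle without fixed points. This circle is a hyperbolic attracting periodic orbit in $\mathcal V$. By Lemma A1 again, $F_0+\epsilon_1(F_1+\epsilon_2F_2)$ has such an orbit in $\mathcal R^{3\times p}$ for small $\epsilon_1$.

The orbit persists under small $C^1$ perturbations. We may therefore replace $F_0$ by a multiple of the field of an actual input, and then approximate the whole mixture weakly by a positive density on the ball. Symmetrizing the density changes nothing, because $F_{-x}=F_x$. Normalizing its total mass only rescales time. ∎
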